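# Powers of nondegenerate piecewise convex polynomials are convex polynomials of piecewise affine maps

Claude

*Autonomous unpublished manuscript*

**Abstract** Composing a convex polynomial $q$ with a piecewise affine map $g$ gives a piecewise convex polynomial. We ask whether every piecewise convex polynomial $f$ arises in this way. The answer is no, already for a convex $C^1$ quartic with two pieces in the plane. It becomes yes after taking a power, provided that $f$ is nondegenerate: its pieces have even degree $d\ge4$ and Hessians bounded below by a positive multiple of $(1+|x|)^{d-2}I$. In that case $(f+C)^N=q_N\circ g$ for a suitable constant $C$ and all large $N$. Nondegeneracy holds after an arbitrarily small perturbation and cannot be omitted. The exponent $N$ cannot be bounded in terms of the dimension, the degree and the number of pieces.

**Keywords** Piecewise convex polynomial · Piecewise affine map · Polynomial norm · Isometric embedding

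**Mathematics Subject Classification** 90C25 · 52A21 · 41A10 · 32E10

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a piecewise convex polynomial, that is, a continuous function which agrees with a convex polynomial on each of finitely many polyhedra covering $\mathbb R^n$. We want to know whether all its pieces can be drawn from a single convex polynomial:

$$f=q\circ g,\qquad q\text{ a convex polynomial on }\mathbb R^m,\quad g:\mathbb R^n\to\mathbb R^m\text{ piecewise affine}.\tag{1.1}$$

No bound is imposed on $m$, on the degree of $q$, or on the number of pieces of $g$. The question comes from the paper of G. Li [13], which carries the error bounds of W. Li [14] from degree two to arbitrary degree. There (1.1) is listed as a simple example of a piecewise convex polynomial. We ask how close this example is to the general case.

Two known results bear directly on the question. By a theorem of Billera [4], continuous piecewise polynomials on a simplicial complex are polynomials in the barycentric coordinates. This gives a representation $q\circ g$ without convexity of $q$. In degree two, convexity can be had from geometry. Zalgaller [17] and Krat [11] showed that every Euclidean simplicial complex has a piecewise isometric map into Euclidean space. After homogenization, this gives $f+C=|g|^2$ when the pieces are strictly convex quadratics. Other representations of piecewise quadratic functions are discussed in [6].

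In higher degree, the related results known to us are of a different kind. Norms can be approximated by polynomial norms [1], and functions on smooth symmetric convex surfaces by homogeneous polynomials [3, 16]. Positive polynomials can be made convex on compact convex sets by suitable multipliers [12]. None of these gives a globally convex polynomial with prescribed restrictions to several subspaces, which is what (1.1) requires. We are not aware of earlier work on (1.1) in degree above two.

We show that (1.1) can fail in degree four for a strongly convex function with two pieces (Theorem 3.4). Our main result, Theorem 3.3, says that taking a power removes every obstruction for nondegenerate $f$:

$$(f+C)^N=q_N\circ g\qquad\text{for a suitable }C\text{ and all large }N.\tag{1.2}$$

The function $(f+C)^N$ has the same family of level sets as $f$. Any piecewise convex polynomial of degree at most $d$, with $d$ even, becomes nondegenerate when $\varepsilon(1+|x|^2)^{d/2}$ is added.

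The proof has two parts. Theorem 3.1 glues compatible smooth, positively curved norms on the cones of a fan into one such norm on a larger space. It is a piecewise linear counterpart of the Finsler embedding theorem of Burago and Ivanov [5]. Theorem 3.2 then replaces high powers of a norm by forms, with exponentially small error and with no error on the given subspaces. It combines Brunn's theorem with Cartan's extension theorem.

Section 2 fixes notation and states the results that we quote. Section 3 contains the two auxiliary theorems, the main theorem and the counterexamples. Section 4 lists some remaining questions.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. A *form* is a homogeneous polynomial, and *smooth* means $C^\infty$. Piecewise affine maps are continuous and have finitely many polyhedral pieces. They are *piecewise linear* if they are also positively homogeneous. A convex polynomial is convex on the whole space.

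**Definition 2.1** A function is *composite* if it has the form (1.1). A piecewise convex polynomial is *nondegenerate of degree $d$* if its pieces $p_j$ have degree $d$ and, for some $c>0$,
$$\nabla^2p_j(x)\succeq c\,(1+|x|)^{d-2}I\qquad\text{for all }x\in\mathbb R^n\text{ and all }j.$$

**Definition 2.2** A function $u$ on a Euclidean space is *regular* if it is even, homogeneous of degree two, and smooth with positive definite Hessian away from the origin.

If $u$ is regular, then $\sqrt u$ is a smooth, strictly convex norm. The regular functions are exactly the squared gauges of symmetric convex bodies with smooth, positively curved boundary.

We use Finsler's lemma in the following uniform version. It follows from the pointwise version by compactness, since the conclusion is open in $x$ and monotone in $M$.

**Lemma 2.1** *Let $A(x)$ and $B(x)\succeq0$ be symmetric matrices depending continuously on $x$ in a compact set. If $A(x)$ is positive definite on $\ker B(x)$ for every $x$, then $A(x)+MB(x)\succ0$ for all $x$ when $M$ is large.*

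A *fan* will mean a finite simplicial fan $\Sigma$ in $\mathbb R^k$ whose maximal cones have dimension $k$. Its support is $|\Sigma|$. Fix generators $v_1,\dots,v_m$ of its rays and put
$$\mathbb R^\Sigma=\mathbb R^m,\qquad V_\sigma=\operatorname{span}\{e_i:v_i\in\sigma\},\qquad X_\Sigma=\bigcup_{\sigma\in\Sigma}V_\sigma .$$
The linear map $\pi:e_i\mapsto v_i$ identifies $V_\sigma$ with $\operatorname{span}\sigma$. The inverses of these identifications fit together into a piecewise linear map $\lambda:|\Sigma|\to X_\Sigma$.

A function on $X_\Sigma$ is therefore a family of functions on $\mathbb R^k$, one for each maximal cone, such that those of $\tau$ and $\tau'$ agree on $\operatorname{span}(\tau\cap\tau')$. A map $h$ that is linear on each cone equals $\hat h\circ\lambda$ for a unique linear map $\hat h$ on $\mathbb R^\Sigma$.

If $\Sigma'$ refines $\Sigma$, let $\Pi:\mathbb R^{\Sigma'}\to\mathbb R^\Sigma$ be the linear map with $\Pi\circ\lambda'=\lambda$. It maps $V_{\tau'}$ isomorphically onto $V_\tau$ for maximal cones $\tau'\subseteq\tau$. Functions on $X_\Sigma$ are carried to $X_{\Sigma'}$ by composition with $\Pi$, and keep their names. The *lifts* of $x\in X_\Sigma$ are its finitely many preimages in $X_{\Sigma'}$.

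Let $\Delta$ be the family of index sets of the cones of $\Sigma$. Let $y_T$ be obtained from $y$ by setting the coordinates outside $T$ to zero. For a function $w$ on $X_\Sigma$, define
$$(\mathcal Ew)(y)=\sum_{S\in\Delta}\sum_{T\subseteq S}(-1)^{|S\setminus T|}w(y_T),\qquad y\in\mathbb R^\Sigma.\tag{2.1}$$
The inner sum vanishes unless $S\subseteq\operatorname{supp}y$. Hence $\mathcal Ew=w$ on $X_\Sigma$, by inclusion and exclusion.

**Lemma 2.2** (Zalgaller [17], Krat [11]; see also [15]) *A finite simplicial complex whose simplices carry compatible Euclidean metrics has a continuous map into a Euclidean space that is an affine isometry on each simplex of some subdivision.*

Suppose that some cones of a fan carry positive definite quadratic forms which agree on common faces. Apply Lemma 2.2 to the truncated cones and take the germ of the map at the origin. This gives a piecewise linear map $G$ on the union of these cones such that $|G|^2$ is the given form on each of them.

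**Lemma 2.3** (Oka, Cartan; see [9, Chaps. IV, V, VII]) *Let $\Omega\subseteq\mathbb C^m$ be open and pseudoconvex.*

(1) *If $\Omega=\Omega_1\cup\Omega_2$ with $\Omega_1,\Omega_2$ open, then every holomorphic function on $\Omega_1\cap\Omega_2$ equals $h_2-h_1$ with $h_i$ holomorphic on $\Omega_i$.*

(2) *A function on a closed analytic subset of $\Omega$ that extends holomorphically near each point of that subset extends holomorphically to $\Omega$.*

## 3 Representation results

### 3.1 Gluing norms along a fan

We begin with two lemmas. The first uses subdivisions of two-dimensional cones, a device of De Concini and Procesi [7].

**Lemma 3.1** *Given a fan $\Sigma$ and finitely many hyperplanes through the origin, there is a refinement $\Sigma'$ such that*

(1) *each cone of $\Sigma'$ lies on one side of each hyperplane;*

(2) *$|\Pi y|^2$ agrees on $X_{\Sigma'}$ with a positive definite quadratic form on $\mathbb R^{\Sigma'}$.*

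*In particular, finitely many refinements of $\Sigma$ have a common refinement satisfying* (2).

*Proof* Suppose that a hyperplane strictly separates the generators $v_1,v_2$ of a two-dimensional cone. Perform the stellar subdivision at a crossing point $v_0=\alpha v_1+\beta v_2$, where $\alpha,\beta>0$. This lowers the number of two-dimensional cones separated by that hyperplane. Treating the hyperplanes in turn gives (1).

For (2), it suffices to consider one step. Let $A$ be a positive definite form on the old space, and let $\Pi$ belong to this step. Then $A\circ\Pi$ is positive semidefinite, with kernel spanned by $\alpha e_1+\beta e_2-e_0$. The form $y_1y_2$ is positive on this vector and vanishes on every new $V_\sigma$. So $A\circ\Pi+\delta y_1y_2$ is positive definite for small $\delta>0$ and has the required restrictions. □

The second lemma is a piecewise linear Hahn–Banach theorem. Let $K_1,\dots,K_r$ be $k$-dimensional polyhedral cones in $\mathbb R^k$, with union $K$. Let $\nu_1,\dots,\nu_r$ be smooth, strictly convex norms on $\mathbb R^k$ such that $\nu_i=\nu_j$ on $\operatorname{span}(K_i\cap K_j)$. Call a piecewise linear function on $K$ *short* if every linear function that agrees with it on a nonempty open subset of $K_i$ is at most $\nu_i$ on all of $\mathbb R^k$. Negatives, maxima, minima and convex combinations of short functions are short.

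**Lemma 3.2** *Let $\xi\le\nu_1$ be linear. Then $K_1$ is a finite union of $k$-dimensional polyhedral cones, on each of which $\xi$ agrees with some short function.*

*Proof* Let $L$ be a subspace contained in every $K_i$. Call a short function $h$ *admissible* if $h(y+l)=h(y)+\xi(l)$ for all $l\in L$. We prove the assertion for admissible functions by downward induction on $\dim L$. The case $L=\{0\}$ is the lemma.

Write $\nu(y)=\nu_i(y)$ for $y\in K_i$. For $x\in K\setminus\{0\}$, let $S_x$ be the union of the cones containing $x$. Let $D_x$ be the function on $S_x$ that equals the derivative of $\nu_i$ at $x$ on each $K_i\ni x$. It is well defined because the norms are compatible.

Let $a\le1$ be the norm of $\xi|_L$. If $a=0$, put $b=0$. Otherwise put $b=aD_{x_0}$, where $x_0\in L$ is a unit vector with $\xi(x_0)=a$. By smoothness $b=\xi$ on $L$, so $b$ is admissible. If $a=1$ or $L=\mathbb R^k$, then $b=\xi$ on $K_1$ and we are done. Assume from now on that neither holds, and define
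$$\rho(y)=\min_{l\in L}\{\nu(y-l)+\xi(l)\},\qquad y\in K.$$
This function is continuous, it dominates every admissible function, and $\rho>b$ on $K\setminus L$. All comparisons below are invariant under positive scaling and translation by $L$. They therefore take place on the compact unit sphere of $K\cap L^\perp$.

For $z\in K\setminus L$, choose $l$ attaining $\rho(z)$ and put $k_z=D_{z-l}$. By the optimality condition for $l$, the function $k_z$ is admissible on $S_z$, and $k_z(z)=\rho(z)$. Strict convexity gives $k_z<\rho$ outside $L+\mathbb R_+z$. Let $B_z$ be the set of points of $S_z$ that lie in a cone not containing $z$. Then
$$k_z<\rho\quad\text{on }B_z\setminus L.\tag{3.1}$$

*Step 1: the supremum $\bar\rho$ of the admissible functions is $\rho$.* We use Perron's method. The lower semicontinuous function $(\bar\rho-b)/(\rho-b)$ attains its minimum $\theta$ at some $z\in K\setminus L$. We have $\theta>0$, because a small polyhedral norm on $\mathbb R^k/L$ may be added to $b$.

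Suppose that $\theta<1$. By (3.1), for some $\theta'\in(\theta,1)$ the function $\tilde k=b+\theta'(k_z-b)$ is less than $\bar\rho$ on $B_z\setminus L$. By compactness, a finite maximum $s$ of admissible functions exceeds $\tilde k$ there. The function equal to $\max(\tilde k,s)$ on $S_z$ and to $s$ elsewhere is admissible. It exceeds $\bar\rho$ at $z$, which is impossible.

*Step 2: the assertion holds near each $v\in K_1\setminus L$.* Changing the sign of $\xi$ if necessary, we may assume $b(v)\le\xi(v)\le\rho(v)$.

Suppose first that $\xi(v)=\rho(v)$. Then $\xi=k_v$ on $K_1$, by smoothness. By Step 1 and (3.1), some admissible $s$ exceeds $k_v$ on $B_v\setminus L$. After moving $s$ slightly towards $b$, we also have $s(v)<k_v(v)$. The function equal to $\max(k_v,s)$ on $S_v$ and to $s$ elsewhere is admissible and agrees with $\xi$ near $v$ in $K_1$.

Suppose next that $\xi(v)<\rho(v)$. By Step 1, there is a convex combination $s$ of $b$ and another admissible function, with positive weight on $b$, such that $s(v)=\xi(v)$. The linear pieces of $s$ have dual norm less than one. Let $\beta$ be the $\ell_\infty$-distance to the union of $L$ and the cones not containing $v$. Then $s\pm\varepsilon\beta$ are admissible for small $\varepsilon>0$.

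Apply the induction hypothesis to the cones $K_i+\mathbb Rv$ with $v\in K_i$, and to the subspace $L+\mathbb Rv$. For each of the finitely many functions $h$ that it provides, take
$$\max\bigl(s-\varepsilon\beta,\ \min(h,\ s+\varepsilon\beta)\bigr)\ \text{ on }S_v,\qquad s\ \text{ elsewhere}.$$
This function is admissible and equals $h$ near $v$.

In both cases, a polyhedral conic neighbourhood of $v$ in $K_1$, invariant under $L$, has a cover of the required kind. Finitely many such neighbourhoods cover $K_1$, and cones of lower dimension can be discarded. □

**Theorem 3.1** *Let $u:X_\Sigma\to\mathbb R$ be regular on every $V_\sigma$. Then $\Sigma$ has a refinement $\Sigma'$ such that $u$ extends from $X_{\Sigma'}$ to a regular function on $\mathbb R^{\Sigma'}$.*

*Proof* Let $X=X_{\Sigma'}$ for some refinement. Call $x\in X\setminus\{0\}$ *weakly good for $u$* if $u$ has a smooth extension $w$ to a neighbourhood of $x$ with
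$$\nabla^2w(x)\succeq0,\qquad w(x)+\nabla w(x)^T(y-x)\le u(y)\quad\text{for all }y\in X\setminus\{x\}.$$
Call it *good* if both inequalities are strict. We use three observations.

(a) Lifts of weakly good points to further refinements are weakly good, by composition with $\Pi$.

(b) If $x$ is good, then so are the nearby points of $X$, with the same $w$. For $y$ near $x$ this follows from strict convexity of $w$. For other $y$ it follows from compactness and the quadratic growth of $u$.

(c) If $\Sigma'$ satisfies Lemma 3.1(2), then a point that is weakly good for $u-\varepsilon|\Pi y|^2$ is good for $u$. Indeed, add $\varepsilon$ times the positive definite form to $w$.

*Step 1: for each $x\in X_\Sigma\setminus\{0\}$, all lifts of $x$ to some refinement are weakly good.* By homogeneity, assume $u(x)=1$. Consider the maximal cones $\tau$ with $x\in V_\tau$. For each of them apply Lemma 3.2, with the norms $\sqrt u$ on the maximal cones of $\Sigma$, with $K_1=\tau$, and with $\xi$ the derivative of $\sqrt u|_{V_\tau}$ at $x$. The Hessians of the functions $u|_{V_\tau}$ at $x$ are compatible positive definite forms on these cones. Lemma 2.2 represents them as $|G|^2$ with $G$ piecewise linear.

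Choose a refinement that respects the covers from Lemma 3.2, and on whose cones the short functions and $G$ are linear. Give $G$ the value zero on the generators where it is undefined. Let $x'$ be a lift of $x$. One of the short functions satisfies $\hat h(x')=1$, and $\hat h\le\sqrt u$ on $X$. Thus $2\hat h-1\le u$ on $X$, with equality at $x'$. It follows that
$$J(y)=2\hat h(y)-1+\tfrac12|\hat G(y-x')|^2$$
restricts, on every $V_{\sigma}\ni x'$, to the second-order Taylor polynomial of $u$ at $x'$.

Cut $u$ off near the origin and apply (2.1). This gives a smooth extension $\tilde u$ near $x'$. Let $T$ be its second-order Taylor polynomial at $x'$. Then $w=\tilde u+J-T$ also extends $u$ near $x'$, and it shows that $x'$ is weakly good.

*Step 2: in some refinement, every point of $E=\{y\in X:u(y)=1\}$ is good.* Choose $\varepsilon>0$ so that $u_i=u-i\varepsilon|y|^2$, $i=1,2$, are regular on the subspaces of $X_\Sigma$. Let $x\in X_\Sigma$ with $u(x)=1$. By Step 1 for $u_2$, Lemma 3.1, (a) and (c), all lifts of $x$ to some refinement are good for $u_1$. By (b), the same refinement works for all points near $x$.

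Cover $\{u=1\}\subseteq X_\Sigma$ by finitely many such neighbourhoods, and take a common refinement satisfying Lemma 3.1(2). By (a) and (c), every point of $E$ is good for $u$.

*Step 3: extension.* Using (b) and a smooth partition of unity, combine the local extensions into $w=\sum\chi_\alpha w_\alpha$ near $E$. At $x\in E$, the gradient of $w$ is a convex combination of the gradients of the $w_\alpha$. So the strict supporting inequality persists.

Let $T_x$ be the sum of the subspaces $V_\sigma$ containing $x$. The $w_\alpha$ have the same value at $x$ and the same derivative on $T_x$. Hence $\nabla^2w(x)$ agrees on $T_x$ with $\sum\chi_\alpha(x)\nabla^2w_\alpha(x)$, and is positive definite there.

The polynomial $\sum_{S\notin\Delta}\prod_{i\in S}y_i^2$ vanishes on $X$ together with its gradient. Its Hessian at $x$ is positive semidefinite with kernel contained in $T_x$, as the sets $S=\operatorname{supp}x\cup\{i\}$ with $e_i\notin T_x$ show. By Lemma 2.1, adding a large multiple of it makes $\nabla^2w$ positive definite on $E$.

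By compactness there are now $c>0$ and a compact neighbourhood $O$ of $E$ such that
$$w(y)\ge w(x)+\nabla w(x)^T(y-x)+c|y-x|^2\qquad\text{for all }x,y\in O.$$
The maximum of the right side over $x\in O$ is a strongly convex function of $y\in\mathbb R^{\Sigma'}$, equal to $w$ on $O$. We smooth it as in [8]. Let $w_\delta$ be a mollification of it, and let $\chi$ be a cutoff supported in $\operatorname{int}O$ and equal to one near $E$. Since $w_\delta\to w$ in $C^2$ on $\operatorname{supp}\chi$, the function $\chi w+(1-\chi)w_\delta$ is smooth and strongly convex for small $\delta$.

Its even part $\bar w$ equals one on $E=-E$, so $\bar w(0)<1$. The squared gauge of $\{\bar w\le1\}$ is regular and equals $u$ on $X$. □

### 3.2 From norms to forms

In this subsection $W$ is a real rational function on $\mathbb R^m$, homogeneous of even degree $d>0$, whose denominator has no real zero other than the origin. We assume that $\nu=W^{1/d}$ is a norm. Put
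$$\Gamma=\{\zeta x:\zeta\in\mathbb C,\ x\in\mathbb R^m\},\qquad \Psi(z)=2\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\log\nu\bigl(\operatorname{Re}(e^{i\omega}z)\bigr)\,d\omega\Bigr),$$
with $\Psi(0)=0$. The integrands are uniformly integrable for $|z|=1$. So $\Psi$ is continuous on $\mathbb C^m$ and positive away from the origin, and $\Psi(\zeta z)=|\zeta|\Psi(z)$. Since $\log|\cos\omega|$ has mean $-\log2$,
$$\log\Psi(x+iy)=\frac1\pi\int_{\mathbb R}\frac{\log\nu(x+sy)}{1+s^2}\,ds.\tag{3.2}$$
In particular, $\Psi^d=|W|$ on $\Gamma\setminus\{0\}$.

For $m=2$, this is Baran's formula for the homogeneous extremal function [2]. The computation in part (3) below is the one behind the theorem of [10] that three-dimensional normed spaces embed in $L_0$.

**Lemma 3.3** *The function $\Psi$ has the following properties.*

(1) *We have $|W|<\Psi^d$ at all points outside $\Gamma$ in some neighbourhood of $\Gamma\setminus\{0\}$ that is invariant under nonzero complex scalars.*

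(2) *If $W$ agrees on a subspace $V\subseteq\mathbb R^m$ with a form $p$ of degree $d$, then $|p|<\Psi^d$ on $(V+iV)\setminus\Gamma$.*

(3) *The function $\log\Psi$ is plurisubharmonic on $\mathbb C^m$.*

*Proof* (1) Multiply $z\ne0$ by a scalar so that $z=x+iy$ with
$$\nu(x)=1=\max_\omega\nu(\operatorname{Re}(e^{i\omega}z)).$$
Then $\nu(y)\le1$, and the derivative of $\nu$ at $x$ vanishes on $y$. Hence $\nu(x+sy)\ge1$ for all real $s$. This forces $y\to0$ as $z$ approaches $\Gamma$ in projective space.

Moreover $\nu(x+sy)\ge2$ for $|s|\ge3/\nu(y)$. So (3.2) gives $\log\Psi(z)\ge c\,\nu(y)$ with an absolute constant $c>0$. On the other hand, $|W(x+iy)|=1+O(|y|^2)$ uniformly in $x$. This proves (1).

(2) Let $x,y\in V$ be linearly independent. The real polynomial $s\mapsto p(x+sy)$ has degree $d$ and no real zeros. For each zero $\zeta$, Poisson's formula gives
$$\frac1\pi\int_{\mathbb R}\frac{\log|s-\zeta|}{1+s^2}\,ds=\log\max\bigl(|i-\zeta|,\,|i-\bar\zeta|\bigr).$$
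The right side exceeds $\log|i-\zeta|$ for the $d/2$ zeros in the upper half-plane. Sum over the zeros and use (3.2).

(3) Write $\ell=\log\nu$. Near $z=x+iy\notin\Gamma$, the function $\log\Psi$ is smooth. Its Levi form in the direction $a+ib$ is a positive multiple of $I(a)+I(b)$, where
$$I(a)=\int_0^{2\pi}(\partial_a^2\ell)(x\cos\omega+y\sin\omega)\,d\omega .$$
Let $\kappa$ be smooth and nonincreasing, equal to $1$ near $-\infty$ and to $0$ near $+\infty$. Put
$$A(s)=\int_{\mathbb R^2}\kappa\bigl(\ell(\alpha x+\beta y+sa)\bigr)\,d\alpha\,d\beta .$$
By Brunn's theorem, the central section of a symmetric convex body has the largest area among parallel plane sections. Since $\kappa\circ\ell$ is a mixture of characteristic functions of balls of $\nu$, we obtain $A(s)\le A(0)$. Thus
$$0\ge A''(0)=\int_{\mathbb R^2}\bigl[\kappa''(\ell)(\partial_a\ell)^2+\kappa'(\ell)\,\partial_a^2\ell\bigr]\,d\alpha\,d\beta=-I(a).$$
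The last equality follows in polar coordinates: $(\partial_a\ell)^2$ and $\partial_a^2\ell$ are homogeneous of degree $-2$, while $\int\kappa''=0$ and $\int\kappa'=-1$. So $\log\Psi$ is plurisubharmonic outside $\Gamma$.

At a point of $\Gamma\setminus\{0\}$, the pluriharmonic function $d^{-1}\log|W|$ touches $\log\Psi$ from below, by (1). The local sub-mean value inequality therefore holds there as well. At the origin it is trivial. □

**Theorem 3.2** *Let $W$ be as above. Suppose that $W$ agrees with a form $p$ of degree $d$ on a finite union $X$ of subspaces of $\mathbb R^m$. Then there are real forms $Q_N$ of degree $Nd$, constants $c>0$ and $\theta\in(0,1)$, and a neighbourhood $B\subseteq\mathbb C^m$ of the real unit sphere such that, for all $N\ge0$,*
$$Q_N=p^N\ \text{ on }X,\qquad |Q_N-W^N|\le c\,\theta^N|W|^N\ \text{ on }B.$$

*Proof* Let $X_{\mathbb C}$ be the union of the complexified subspaces. By Lemma 3.3(1), there is an open neighbourhood $\mathcal N\subseteq\mathbb C^m\setminus\{0\}$ of $\Gamma\setminus\{0\}$, invariant under nonzero scalars, such that the denominator of $W$ does not vanish on $\overline{\mathcal N}\setminus\{0\}$ and $|W|<\Psi^d$ on $\overline{\mathcal N}\setminus\Gamma$. By Lemma 3.3(2) and compactness in projective space, there is $R>1$ with
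$$|W|\le(\Psi/R)^d\ \text{ on }\partial\mathcal N\setminus\{0\},\qquad |p|\le(\Psi/R)^d\ \text{ on }X_{\mathbb C}\setminus\mathcal N.\tag{3.3}$$

The set $\Omega=\{\Psi<R\}$ is pseudoconvex by Lemma 3.3(3). The set $Z=\{z\in\Omega\cap\mathcal N:W(z)=1\}$ does not accumulate at the origin, so it is closed in $\Omega$ by (3.3). Put $\Omega_1=\Omega\cap\mathcal N$ and $\Omega_2=\Omega\setminus Z$. Lemma 2.3(1) gives holomorphic functions $h_i$ on $\Omega_i$ with
$$h_2-h_1=\frac1{1-W}\quad\text{on }\Omega_1\cap\Omega_2.$$

We have $W=p$ on $X_{\mathbb C}\cap\mathcal N$. Together with (3.3), this shows that $p\ne1$ on $X_{\mathbb C}\cap\Omega_2$. Thus $h_1$ and $h_2-1/(1-p)$ together define a function on $X_{\mathbb C}\cap\Omega$ to which Lemma 2.3(2) applies. Subtract its extension from both $h_1$ and $h_2$. We then have
$$h_2=\frac1{1-p}\quad\text{on }X_{\mathbb C}\cap\Omega_2.$$
Let $Q_N$ be the term of degree $Nd$ in the Taylor expansion of $h_2$ at the origin. It equals $p^N$ on $X$.

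For $z\in\mathcal N$, the function $\zeta\mapsto h_1(\zeta z)$ is holomorphic for $0<|\zeta|<R/\Psi(z)$. Near zero it equals $h_2(\zeta z)-1/(1-\zeta^dW(z))$. So it extends to the whole disc, and its coefficient of $\zeta^{Nd}$ is $Q_N(z)-W(z)^N$.

Fix $R'\in(1,R)$ and a compact neighbourhood $B\subseteq\mathcal N$ of the real unit sphere. Cauchy's inequality gives
$$|Q_N-W^N|\le c\,(\Psi/R')^{Nd}\quad\text{on }B.$$
Since $\Psi^d=W$ at real points, we can shrink $B$ so that $(\Psi/R')^d\le\theta|W|$ on $B$ for some $\theta<1$. Finally, take $B$ invariant under conjugation and replace the coefficients of $Q_N$ by their real parts. □

### 3.3 Representation of piecewise convex polynomials

We can now prove the main result.

**Theorem 3.3** *Let $f$ be a piecewise convex polynomial on $\mathbb R^n$ that is nondegenerate of even degree $d\ge4$. Then there are a piecewise affine map $g$, which has an affine left inverse, and a constant $C_*$ with the following property. For every $C\ge C_*$ we have $f+C>0$, and for every sufficiently large $N$ (depending on $C$) there is a convex polynomial $q_N$ of degree $Nd$ such that*
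$$(f(x)+C)^N=q_N(g(x))\qquad\text{for all }x\in\mathbb R^n.$$

*Proof* *Step 1: homogenization.* Start with the fan of orthants of the half-space $\{(x,t):t\ge0\}$. Apply Lemma 3.1 to the homogenized hyperplanes that define the pieces of $f$. In the resulting fan, the slice $t=1$ of each maximal cone $\tau$ lies in one piece. Let $p_\tau$ be the polynomial of that piece, and consider the form
$$F_\tau(x,t)=t^d\bigl(p_\tau(x/t)+C_0\bigr).$$

The forms $F_\tau$ and $F_{\tau'}$ agree at the points of $\tau\cap\tau'$ with $t>0$. If $(v,0)\in\tau\cap\tau'$, choose $(x,1)\in\tau$ and $(x',1)\in\tau'$. Then
$$f(x+sv)-f(x'+sv)=O(s^{d-1})\qquad(s\to+\infty),$$
so $F_\tau(v,0)=F_{\tau'}(v,0)$. Hence the two forms agree on $\operatorname{span}(\tau\cap\tau')$.

Nondegeneracy gives $\nabla_x^2F_\tau\succ0$ away from the origin. We claim that, for large $C_0$,
$$F_\tau>0,\qquad F_\tau\nabla_x^2F_\tau-\bigl(1-\tfrac2d\bigr)\nabla_xF_\tau\nabla_xF_\tau^T\succ0\tag{3.4}$$
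away from the origin. Both conditions are open and are monotone in $C_0$. At a point with $t\neq0$ they hold for large $C_0$. At $t=0$, Euler's identity and the Cauchy–Schwarz inequality give $F_\tau>0$ and
$$\nabla_xF_\tau\nabla_xF_\tau^T\preceq\tfrac d{d-1}F_\tau\nabla_x^2F_\tau ,$$
which suffices. The claim follows by compactness of the sphere.

*Step 2: a smooth extension.* Condition (3.4) says that $\nabla_x^2(F_\tau^{2/d})\succ0$. By Lemma 2.1, the functions $F_\tau^{2/d}+Mt^2$ are regular for large $M$. Apply Theorem 3.1 to them. Write $\Sigma$ for the resulting fan, and put $\mathbb R^m=\mathbb R^\Sigma$ and $X=X_\Sigma$. The forms $F_\tau$ define a function $F$ on $X$. We regard $t$ as a linear function on $\mathbb R^m$ through $\pi$.

Call a function on $\mathbb R^m$ *curved* if it is smooth away from the origin and its Hessian there is positive definite on $\ker t$. Subtracting $Mt^2$ from the regular extension gives an even, curved function $U$, homogeneous of degree two, with $U=F^{2/d}$ on $X$.

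Choose $\delta>0$ with $U\ge3\delta|y|^2$ on $X$. Let $\chi$ be a smooth convex function with $\chi(s)=1$ for $s\le0$ and $\chi(s)=s$ for $s\ge2$. For $b>0$, the function $\mu(a,b)=b\chi(a/b)$ is positive and convex. Its partial derivatives are nonnegative and do not vanish together. Therefore
$$W_0=\mu\bigl(U,\delta|y|^2\bigr)^{d/2}$$
is even, curved, homogeneous of degree $d$, positive away from the origin, and equal to $F$ on $X$.

*Step 3: a rational extension.* Since $d\ge4$, the function $W_0$ is $C^2$ on $\mathbb R^m$. Approximate it in $C^2$ on the closed unit ball by an even polynomial $P$. By (2.1), $P_1=P+\mathcal E(W_0-P)$ is again an even polynomial close to $W_0$ in $C^2$, and it equals $F$ on $X$. If the approximation is close enough, then
$$W(y)=|y|^dP_1(y/|y|)$$
has all the properties just listed for $W_0$. It is rational, with a power of $|y|^2$ as denominator. On $X$ it agrees with the form $\mathcal EF$.

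*Step 4: a polynomial extension of the powers.* Choose $\varepsilon>0$ so that $W-2\varepsilon|y|^d$ is curved. On the unit sphere, the Hessian of $(|y|^2+M't^2)^{d/2}$ dominates $dM'\,\nabla t\,\nabla t^T$. By Lemma 2.1,
$$W_1=W-2\varepsilon|y|^d+\varepsilon(|y|^2+M't^2)^{d/2}$$
has positive definite Hessian away from the origin when $M'$ is large. Thus $W_1^{1/d}$ is a norm. The form
$$r=2\varepsilon|y|^d-\varepsilon(|y|^2+M't^2)^{d/2}+C_1t^d$$
is positive on $\ker t\setminus\{0\}$. It is therefore nonnegative everywhere for all large $C_1>0$. Fix such a $C_1$ and put
$$H=W_1+r=W+C_1t^d.$$
This function is curved and positive away from the origin.

Apply Theorem 3.2 to $W_1$, which agrees with a form on $X$, and set
$$q_N=\sum_{j=0}^N\binom Nj\,Q_j\,r^{N-j}.$$
This form of degree $Nd$ equals $H^N$ on $X$. On a small complex neighbourhood of the real unit sphere,
$$|q_N-H^N|\le c\,(\theta|W_1|+|r|)^N\le c\,\theta_1^N|H|^N$$
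for some $\theta_1<1$, because $W_1>0$ and $r\ge0$ on that sphere. By Cauchy's estimates, $q_N/H^N\to1$ in $C^2$ near the real sphere.

For large $N$, the homogeneous function $q_N^{1/N}=H\,(q_N/H^N)^{1/N}$ is therefore positive and curved. So $q_N$ is convex on the hyperplane $\{t=1\}$, which we identify with $\mathbb R^{m-1}$.

The piecewise affine map $g(x)=\lambda(x,1)$ takes values in $X\cap\{t=1\}$, and $\pi(g(x))=(x,1)$. Finally,
$$q_N(g(x))=H(g(x))^N=(f(x)+C_0+C_1)^N.\qquad\square$$

**Corollary 3.1** *Let $f$ be any piecewise convex polynomial of degree at most $d$, where $d\ge4$ is even. For $\varepsilon>0$, put $f_\varepsilon=f+\varepsilon(1+|x|^2)^{d/2}$. Then $(f_\varepsilon+C)^N=q\circ g$ for some $C$ and $N\ge1$, a convex polynomial $q$ and a piecewise affine map $g$. Moreover,*
$$\{f_\varepsilon\le\alpha\}=g^{-1}\bigl(\{q\le(\alpha+C)^N\}\bigr)\qquad\text{for all }\alpha\ge\inf f_\varepsilon .$$

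*Proof* The Hessian of the added term is at least $\varepsilon d(1+|x|^2)^{d/2-1}I$. So Theorem 3.3 applies, and it gives $f_\varepsilon+C>0$. □

On the real line, neither a power nor nondegeneracy is needed. If $g_j$ is the projection onto the $j$th interval of $f$, then $f-\sum_jp_j\circ g_j$ is constant. The next example shows that the plane is different.

Consider two polynomials $p^-(w,s)$ and $p^+(w,s)$ that agree for $s=0$, where $w$ may be a vector. An *amalgam* of them is a convex polynomial $a(w,s,s')$ with
$$a(w,s,0)=p^-(w,s),\qquad a(w,0,s')=p^+(w,s').$$
Convexity gives
$$a(w,s,s')\le\tfrac12p^-(w,2s)+\tfrac12p^+(w,2s'),\qquad a(z)\ge2a(0)-a(-z).\tag{3.5}$$
Hence $\deg a\le\max\deg p^\pm$, and the coefficients of $a$ are bounded in terms of this degree and the coefficients of $p^\pm$. In particular, among pairs of bounded degree, those that have an amalgam form a closed set.

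Suppose that the function equal to $p^-$ for $s\le0$ and to $p^+$ for $s\ge0$ is composite, say $q\circ g$. Near a generic point of $\{s=0\}$, the map $g$ equals $g_0(w)+sb^\pm$ on the two sides, with $g_0$ affine. Then $q(g_0(w)+sb^-+s'b^+)$ is an amalgam.

**Example 3.1** On $\mathbb R^2$, let
$$p^-=\tfrac12(1+s+w)^4+\tfrac12(1+s-w)^4,\qquad p^+=p^-+s^2(18w^2-3+44s+287s^2).$$
The polynomial $p^-$ is convex. So is $p^+$, because $\partial_w^2p^+=12(w^2+1+2s+4s^2)>0$ and
$$\det\nabla^2p^+=576w^4+(72+34560s^2)w^2+72(1+2s+4s^2)(1+24s)^2\ge0 .$$
Let $f_0=p^-$ for $s\le0$ and $f_0=p^+$ for $s\ge0$. This function is $C^1$ with convex pieces, so it is convex.

We show that the pair has no amalgam. Suppose that $a$ is one, and put $A(w,s,u)=a(w,s-u,u)$. Then
$$A(w,s,0)=p^-(w,s),\qquad A(w,s,s)=p^+(w,s).$$
By (3.5), the polynomial $e=\partial_uA|_{u=0}$ has degree at most three. Since $p^+-p^-$ is divisible by $s^2$, we have $e(w,0)=0$.

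Use the coordinates $\alpha=1+s+w$, $\beta=1+s-w$ and $u$. On the line $\alpha=u=0$ we have $A_{\alpha\alpha}=0$. Since $\nabla^2A\succeq0$ everywhere, both $A_{\alpha u}$ and $A_{\alpha\alpha u}$ vanish on this line. So no monomial of $e$ contains $\alpha$ to the first or second power, and the same holds for $\beta$. Hence
$$e=c_0+c_1\alpha^3+c_2\beta^3.$$
The polynomials $1$, $(1+w)^3$ and $(1-w)^3$ are linearly independent, so $e(w,0)=0$ forces $e=0$.

Convexity in $u$ now gives $A(w,s,u)\ge p^-(w,s)$. In particular $p^+\ge p^-$, which is false for $w=0$ and small $s\ne0$. Thus $f_0$ is not composite.

The last theorem shows that the power and some hypothesis on the pieces are both needed in Theorem 3.3. The functions in it are convex $C^1$ quartics with two pieces, and they are nondegenerate for $\varepsilon>0$.

**Theorem 3.4** *Let $f_0$ be as in Example 3.1.*

(1) *For all sufficiently small $\varepsilon\ge0$, the function $f_0(x)+\varepsilon(1+|x|^2)^2$ on $\mathbb R^2$ is not composite.*

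(2) *On $\mathbb R^3$, let $\tilde f_\varepsilon(x)=f_0(x_1,x_2)+x_3+\varepsilon(1+|x|^2)^2$. For every $D$ there is $\varepsilon_D>0$ such that $\varphi\circ\tilde f_\varepsilon$ is not composite whenever $0\le\varepsilon<\varepsilon_D$ and $\varphi$ is a nonconstant polynomial of degree at most $D$.*

*In particular, no nonconstant polynomial in $\tilde f_0$ is composite, and the exponent in Theorem 3.3 cannot be bounded in terms of $n$, $d$ and the number of pieces.*

*Proof* Part (1) follows from Example 3.1 and the closedness of the set of pairs with an amalgam.

Suppose that (2) fails along $\varepsilon_l\to0$, with polynomials $\varphi_l$. Adding constants and multiplying by positive numbers preserve compositeness. So we may assume that $\varphi_l(0)=0$ and that $\varphi_l$ converges to a nonzero polynomial $\varphi$. By closedness, the pair $\varphi(p^\pm+x_3)$ has an amalgam.

In particular, $\varphi(p^-+x_3)$ is convex on $\mathbb R^3$. Varying $x_3$ shows that $\varphi$ is convex on $\mathbb R$. The second derivative at $w=s=0$ in the $w$ direction is $12\varphi'(1+x_3)$, so $\varphi$ is nondecreasing on $\mathbb R$. A polynomial with both properties is affine. Thus $\varphi$ is a positive multiple of the identity. Setting $x_3=0$ gives an amalgam of $p^-$ and $p^+$, contrary to Example 3.1. □

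## 4 Conclusions and remarks

From dimension two and degree four onwards, the compositions $q\circ g$ do not exhaust the piecewise convex polynomials. They do contain a power of every nondegenerate one, after a constant is added. The level sets of a nondegenerate piecewise convex polynomial are therefore preimages of the level sets of one convex polynomial under one piecewise affine embedding.

Our proof gives no estimate for $N$ or for the size of $g$. By Theorem 3.4, any estimate for $N$ must involve the coefficients, for instance through the nondegeneracy constant. We have not characterized the degenerate functions that have a composite power. It would also be interesting to know whether, for convex nondegenerate $f$, some power $(f+C)^N$ is the optimal value function of a convex polynomial over a polyhedron.
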